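# What a mixture tree estimates

Claude

*Autonomous unpublished manuscript*

## SUMMARY

The mixture tree of Chen and Lindsay (2006) is the path traced by the nonparametric maximum likelihood estimator of an ancestral mixture model as its sieve parameter varies. We study this path when $n$ binary sequences of length $L$ evolve by symmetric mutation along an arbitrary clock-like genealogy of bounded depth. Each true ancestor of an observation is given a score, namely its share of the sample times a mutation kernel. We prove that the fitted log-likelihood of a typical observation equals the best log-score up to $O(\log\log n)$, uniformly in $L$, the genealogy and the sieve parameter. This order cannot be improved.

The conjecture that the path is a tree is false as stated. However, once the sieve parameter exceeds the depth of the genealogy by a fixed margin, the path follows an explicit tree of true ancestors, up to an explicit error, for most observations and most parameter values. Finally, for a fixed mutation probability $p$ and $L\to\infty$, the estimator can recover an observation's ancestor at the nominal time only if $n\ge\{(1-p)/p\}^{pL-o(L)}$. This exponent is sharp.

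*Some key words:* Ancestral mixture model; Genealogy; Gradient inequality; Nonparametric maximum likelihood; Sieve parameter.

## 1. INTRODUCTION

A mixture model clusters data by assigning each observation to a fitted component. For genetic sequences one hopes for more: the components should be ancestors, and the clusters should reflect descent.

Chen and Lindsay (2006) built a method on this hope. They fitted a mixture of mutation kernels by the nonparametric maximum likelihood estimator (NPMLE), for each value of a mutation probability $p$. They conjectured that the estimates link into a tree as $p$ grows, and they read the level $\eta=-\log(1-2p)$ of this tree as the ancestral population at time $\eta$. Software followed (Chen, Rosenberg and Lindsay, 2011), as did simulation comparisons with neighbour joining and parsimony (Chen, Li, Rosenberg and Lindsay, 2011). To our knowledge, no theorem has related the mixture tree to the genealogy that generated the data.

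Existing theory does not reach this question. Results on the multivariate NPMLE, such as those of Saha and Guntuboyina (2020) and Han, Shen and Wu (2026), concern independent observations. Work on recovering a binary population from noisy copies (De, Saks and Tang, 2016) assumes independent observations and a bound on the number of components. Sequences on a genealogy are dependent at every scale, their length may far exceed their number, and the fitted model is usually misspecified.

In this article we treat every clock-like genealogy under symmetric two-state mutation, and obtain three theorems.

1. Theorem 1 shows that the fit at a typical observation is governed by the true ancestor with the largest product of clade frequency and mutation kernel. The error does not depend on $L$ or $p$.
2. Theorem 2 is an approximate form of the tree conjecture. It holds for most values of $\eta$ beyond the age of the root. The tree is obtained from the genealogy by taking a convex hull along each lineage.
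3. Theorem 3 takes $p$ fixed and $L\to\infty$. It gives the distance between the fitted ancestor and the true ancestor at time $\eta$.

Several ideas have precedents. The NPMLE solves a rate-distortion problem (Berger, 1971; Rose, 1994), and our upper bound on the likelihood is a dual bound of the kind used in that theory. A balance between energy and entropy at each level of a tree is familiar from the generalized random energy model (Derrida, 1985) and from hierarchical random codes (Merhav, 2009). Biroli and Mézard (2024) found transitions at exponential sample sizes for kernel density estimators with independent data. Our proofs use the moment argument of Khas'minskii (1959), the perceptron argument of Novikoff (1962), and sample compression (Littlestone and Warmuth, 1986).

Section 2 sets out the model, and section 3 gives two exact facts about the NPMLE. The main theorem is proved in section 4. Section 5 derives the tree, and section 6 compares the sieve parameter with time.

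## 2. THE MODEL AND THE GENEALOGY

### 2.1 The ancestral mixture model

For $x,y\in[0,1]^L$ let $D(x,y)=\sum_s|x_s-y_s|$. Put
$$p_t=\tfrac12(1-e^{-t}),\qquad \kappa_t(x\mid\mu)=p_t^{D(x,\mu)}(1-p_t)^{L-D(x,\mu)},\qquad \psi_t=\log\frac{1-p_t}{p_t}.$$
For a sieve parameter $\eta>0$ we write $p=p_\eta$, $\psi=\psi_\eta$ and $\theta=e^{-\psi}=p/(1-p)$. Note that $\psi$ decreases as $\eta$ increases.

The model $\mathcal M_\eta$ consists of the densities $f_Q=\sum_\mu Q(\mu)\kappa_\eta(\cdot\mid\mu)$, where $Q$ is a distribution on $\{0,1\}^L$. The kernels form a semigroup, so $\kappa_t(\cdot\mid\mu)\in\mathcal M_\eta$ for binary $\mu$ and $t\ge\eta$.

An NPMLE $\hat Q$ maximizes $\prod_{i=1}^n f_Q(X_i)$. If there are several, we take any measurable choice. Write $\hat f=f_{\hat Q}$ and
$$F_i=\frac{\hat f(X_i)}{(1-p)^L}=\sum_\mu\hat Q(\mu)\,\theta^{D(X_i,\mu)}.$$
The gradient inequality (Lindsay, 1995) states that
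$$\frac1n\sum_{i=1}^n\frac{\kappa_\eta(X_i\mid\mu)}{\hat f(X_i)}\le1\qquad(\mu\in\{0,1\}^L),\tag{1}$$
with equality on the support of $\hat Q$. Averaging over $\mu$, and separately taking $\mu=X_i$, gives
$$\frac1n\sum_{i=1}^n\frac{g(X_i)}{\hat f(X_i)}\le1\quad(g\in\mathcal M_\eta),\qquad F_i\ge\frac1n.\tag{2}$$

Throughout, $I$ is a uniformly chosen index. Its *fitted ancestor* $M$ is drawn from the posterior distribution under $\hat Q$. Thus, given all the sequences,
$$P(I=i,\ M=\mu)=\frac{\hat Q(\mu)\,\theta^{D(X_i,\mu)}}{nF_i}.\tag{3}$$
By the equality case of (1), $M$ has distribution $\hat Q$. Statements about $M$ therefore describe both the estimate and its cluster assignments.

### 2.2 Sequences on a genealogy

Time runs backward. A *genealogy of depth $T$* is a rooted tree with leaves $1,\dots,n$ at time $0$ and branch points, of any degree, at times in $(0,T]$. The lineage of the most recent common ancestor is continued up to time $T$. Leaves and branch points are called *nodes*; there are fewer than $2n$ of them.

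The sequence at time $T$ is arbitrary. Along every branch each site flips independently at rate $1/2$, so that $\kappa_t$ is the transition kernel over a time $t$. We observe the leaf sequences $X_1,\dots,X_n$. The genealogy is fixed, and a random one is handled by conditioning.

Let $\tau_{ij}$ be the time at which lineages $i$ and $j$ meet, with $\tau_{ii}=0$. Let $\mathcal T_i=\{\tau_{ij}:1\le j\le n\}$ be the set of node times on lineage $i$. For $0\le t\le T$, let $A_i(t)$ be the sequence of the ancestor of $i$ at time $t$, and put
$$N_i(t)=\#\{j:\tau_{ij}\le t\},\qquad H_i(t)=\log\frac{n}{N_i(t)},\qquad D_i(t)=D\{X_i,A_i(t)\}.$$
Thus $N_i(t)$ is the size of that ancestor's clade.

## 3. EXACT STRUCTURE OF THE ESTIMATOR

We first show that the path of the NPMLE need not be a tree. The example is a sequence version of a classical three-letter source in rate-distortion theory (Berger, 1971; Equitz and Cover, 1991).

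**Proposition 1.** *Let the data consist of the sequences $00$, $01$ and $11$, with frequencies $3$, $1$ and $3$. The NPMLE is unique. As $p$ increases, it has successively $3$, $2$, $3$ and $1$ support points.*

*Proof.* The left side of (1) is strictly smaller at $10$ than at $01$, so $10$ is not in the support. The kernel matrix of the other three points is nonsingular, so the log-likelihood is strictly concave in their weights. The maximizer is therefore unique and symmetric.

Let $w$ be the weight on $01$. The derivative of the log-likelihood in $w$ has the sign of $f_Q(00)-3(1-\theta)f_Q(01)$. At $w=0$ this is the sign of $7\theta^2-6\theta+1$, and at $w=1$ it is the sign of $4\theta-3$. Hence $w=0$ exactly when $(3-\sqrt2)/7\le\theta\le(3+\sqrt2)/7$, and $w=1$ exactly when $\theta\ge3/4$. □

So a component can vanish and later return. In the absence of recurrent mutation, however, every component is a true ancestor or an observed sequence. This covers the assumption under which Griffiths and Tavaré (1994) prepared the data later analysed by Chen and Lindsay.

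**Proposition 2.** *If no site flips more than once on the genealogy, then every support point of $\hat Q$ is the sequence of a node.*

*Proof.* Let $\mu$ be a support point. Give leaf $i$ the weight $\kappa_\eta(X_i\mid\mu)/\{n\hat f(X_i)\}$; these weights sum to one. Let $w$ be the total weight of the leaves that disagree with $\mu$ at a given site. Applying (1) to $\mu$ with that site flipped gives $\theta(1-w)+w/\theta\le1$. Hence $w\le p<1/2$.

Choose a node $u$ whose removal leaves components of weight at most $1/2$. At any site, the leaves that disagree with $u$ lie in one such component. The strict weighted majority $\mu$ must therefore agree with $u$. □

Next we allow recurrent mutation and ask which ancestors are chosen.

## 4. THE ANCESTORS FOUND BY MAXIMUM LIKELIHOOD

### 4.1 The main theorem

Write $\eta\vee t=\max(\eta,t)$. Define the *score* of the ancestor of $i$ at time $t$, and the best score, by
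$$s_i(t)=\frac{N_i(t)}{n}\,\frac{\kappa_{\eta\vee t}\{X_i\mid A_i(t)\}}{(1-p)^L},\qquad S_i=\max_{t\in\mathcal T_i}s_i(t).$$
For $t\le\eta$ the score is $\{N_i(t)/n\}\theta^{D_i(t)}$. In particular $s_i(0)=1/n$. For $t>\eta$ it corresponds to replacing the ancestor by the distribution of its descendants at time $\eta$.

For $t\le\eta$ let
$$\rho_t=(1-p_t)\theta+p_t/\theta=1-(p-p_t)(\theta^{-1}-\theta),\qquad\gamma_t=-\log\rho_t,$$
and let $\gamma_t=0$ for $t>\eta$. Then $\gamma_t$ decreases from $\gamma_0=\psi$ to $\gamma_\eta=0$. Since $\theta^{-1}-\theta\ge2\psi$,
$$\gamma_t\ge\psi\,(e^{-t}-e^{-\eta}).\tag{4}$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Take any $n\ge3$, $L\ge1$, $\eta>0$ and $\delta\in(0,1/2)$, and any genealogy of depth $T$. Put*
$$\Lambda=C\log\frac{(1+T)\log n}{\delta}.$$
*With probability at least $1-\delta$, both of the following hold:*

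*(a) $|\log F_I-\log S_I|\le\Lambda$;*

*(b) there is $t\in\mathcal T_I$ such that*
$$\log s_I(t)\ge\log S_I-\Lambda\qquad\text{and}\qquad\gamma_t\,D\{M,A_I(t)\}\le\Lambda.$$

The log-likelihoods in (a) range over an interval of length $\log n$, while the error is of order $\log\log n$ for bounded $T$. If also $\eta-T$ is bounded below by a positive constant, then (4) and (b) place the fitted ancestor within $O(\psi^{-1}\log\log n)$ sites of a true ancestor of nearly best score.

The main difficulty is to show that none of the $2^L$ candidate sequences fits much better than the true ancestors do. We first treat one candidate and then all of them. In the rest of this section $C$ denotes absolute constants, and $b=\log(n/\delta)$.

### 4.2 One candidate sequence

**Lemma 1.** *Let $y\in\{0,1\}^L$, $\nu\in[0,1]^L$ and $X\sim\kappa_t(\cdot\mid y)$. Then*
$$E\,\frac{\kappa_\eta(X\mid\nu)}{\kappa_{\eta\vee t}(X\mid y)}\le e^{-\gamma_tD(y,\nu)}.$$

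*Proof.* Suppose $t\le\eta$. A site with $|\nu_s-y_s|=d$ contributes the factor $(1-p_t)\theta^{d}+p_t\theta^{-d}$. By concavity of $x\mapsto x^d$, this is at most $\rho_t^{\,d}$.

If $t>\eta$, the expectation is $\sum_x\kappa_\eta(x\mid\nu)=\prod_s(1-p)(\theta^{\nu_s}+\theta^{1-\nu_s})$. Each factor is convex in $\nu_s$ and equals one at $0$ and $1$. □

For a set $J$ of leaves, let $\mathcal F_J$ be generated by the sequences along their lineages. For nonempty $J$ put $\tau(i,J)=\min_{j\in J}\tau_{ij}$. At the time $t=\tau(i,J)$ the sequence $A_i(t)$ is $\mathcal F_J$-measurable. Given $\mathcal F_J$, lineage $i$ evolves freely below that time, so $X_i\sim\kappa_t\{\cdot\mid A_i(t)\}$.

**Lemma 2.** *Let $J$ be a set of $m\ge0$ leaves. Suppose that $Z_i\ge0$ is $\mathcal F_{J\cup\{i\}}$-measurable, and that*
$$E(Z_i\mid\mathcal F_{J'})\le1/N_i\{\tau(i,J')\}\tag{5}$$
*for every $i$ and every nonempty $J'\supseteq J$. Then, for $0<\alpha<1$,*
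$$P\Big\{\sum_iZ_i>2(m+1)(1+\log n)\log(2/\alpha)\Big\}\le\alpha.$$

*Proof.* Fix $j$ and rank the leaves by $\tau_{ij}$. The number $N_i(\tau_{ij})=N_j(\tau_{ij})$ is at least the rank of $i$. Hence $\sum_i1/N_i(\tau_{ij})\le1+\log n$.

Now number the leaves so that every clade is an interval, and let $J_k=J\cup\{1,\dots,k\}$. For $j\le k\le i$ we have $\tau_{ik}\le\tau_{ij}$. So for $i\ge k$ the minimum defining $\tau(i,J_k)$ is attained in $J\cup\{k\}$. It follows that
$$E\Big(\sum_{i\ge k}Z_i\ \Big|\ \mathcal F_{J_k}\Big)\le\sum_{j\in J\cup\{k\}}\sum_i\frac1{N_i(\tau_{ij})}\le B,\qquad B=(m+1)(1+\log n).$$

Let $Z=\sum_iZ_i$. Then $Z^r\le r!\sum_{i_1\le\dots\le i_r}Z_{i_1}\cdots Z_{i_r}$. Conditioning on $\mathcal F_{J_k}$ with $k=i_{r-1}$ removes the sum over $i_r$ at the cost of a factor $B$. Repeating this gives $EZ^r\le r!B^r$. Therefore $Ee^{Z/(2B)}\le2$, and Markov's inequality completes the proof. □

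We apply this lemma to
$$Z_i(\nu)=\frac1{nU_i(\nu)},\qquad U_i(\nu)=\max_{t\in\mathcal T_i}\ s_i(t)\exp\big[\psi D(X_i,\nu)-\gamma_tD\{A_i(t),\nu\}\big].\tag{6}$$
For every $t\in\mathcal T_i$,
$$Z_i(\nu)\le\frac{1}{N_i(t)}\,\frac{\kappa_\eta(X_i\mid\nu)}{\kappa_{\eta\vee t}\{X_i\mid A_i(t)\}}\,e^{\gamma_tD\{A_i(t),\nu\}}.$$
Taking $t=\tau(i,J')$ and using Lemma 1, we see that (5) holds for any $\mathcal F_J$-measurable $\nu\in[0,1]^L$.

### 4.3 All candidate sequences

A union bound over $\{0,1\}^L$ would put $\log L$ into the error. To avoid this, we replace each candidate by a fractional one that is described by a few nodes.

Fix $r\ge1$. A *word* consists of an integer $0\le k\le\lceil r\rceil$, a binary sequence $y_0$, and a list of at most $8r^2$ pairs $(y_j,\sigma_j)$. Here each $y_j$ is a binary sequence and each $\sigma_j$ is $\pm1$.

The word defines a point of the convex set $\mathcal K=\{\nu\in[0,1]^L:D(y_0,\nu)\le k/\psi\}$ as follows. Start from $\nu_0=y_0$, and let $\nu_j$ be the Euclidean projection onto $\mathcal K$ of $\nu_{j-1}-\sigma_j(y_0-y_j)/(4r)$. The point defined by the word is the last iterate.

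**Lemma 3.** *Let $\mu$ be binary, and let $\mathcal Y$ be a nonempty set of binary sequences $y$ with $\psi D(y,\mu)\le r$. Some word with all its sequences in $\mathcal Y$ defines a point $\nu$ such that, for some $z\ge-1/\psi$,*
$$|D(y,\mu)-D(y,\nu)-z|\le1/\psi\qquad(y\in\mathcal Y).$$

*Proof.* Choose $y_0\in\mathcal Y$ and $k=\lceil\psi D(y_0,\mu)\rceil$, so that $\mu\in\mathcal K$. On $[0,1]^L$ the function $\nu\mapsto D(y,\nu)-D(y_0,\nu)$ is affine. Its gradient $g_y=2(y_0-y)$ satisfies $\|g_y\|^2\le8r/\psi$.

Suppose some $y\in\mathcal Y$ has $|\langle g_y,\nu_{j-1}-\mu\rangle|>1/\psi$. Take $y_j=y$, and let $\sigma_j$ be the sign of this inner product. Projection does not increase the distance to $\mu$, so
$$\|\nu_j-\mu\|^2\le\|\nu_{j-1}-\mu\|^2-\frac{2}{8r\psi}+\frac{8r/\psi}{(8r)^2}=\|\nu_{j-1}-\mu\|^2-\frac1{8r\psi}.$$
As $\|\nu_0-\mu\|^2\le r/\psi$, the procedure stops within $8r^2$ steps. At its final point $\nu$ the claim holds with $z=D(y_0,\mu)-D(y_0,\nu)$. Moreover $z\ge-1/\psi$, because $\nu\in\mathcal K$. □

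**Lemma 4.** *With probability at least $1-\delta$, every $\mu\in\{0,1\}^L$ satisfies*
$$\sum_{i:\ \psi D(X_i,\mu)\le b}Z_i(\mu)\le Cb^6.$$

*Proof.* Take $r=3b$. Consider the words in which each sequence is specified by naming a node. There are at most $\exp(Cb^3)$ of them. Each defines a point $\nu$ that is $\mathcal F_J$-measurable for a fixed set $J$ of at most $72b^2+1$ leaves. By Lemma 2 and a union bound, with probability at least $1-\delta$ all these points satisfy $\sum_iZ_i(\nu)\le Cb^6$.

Fix $\mu$ for which the sum in the statement is nonempty. Let $\mathcal Y$ consist of the node sequences $y$ with $\psi D(y,\mu)\le3b$, and take $\nu$ and $z$ from Lemma 3. It suffices to show that $U_i(\nu)\le e^2U_i(\mu)$ whenever $\psi D(X_i,\mu)\le b$. For such $i$ we have $X_i\in\mathcal Y$. Consider the term of (6) at time $t$.

Suppose first that $A_i(t)\in\mathcal Y$ or $\gamma_t=0$. Replacing $\mu$ by $\nu$ raises the exponent by at most
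$$-(\psi-\gamma_t)z+1+\gamma_t/\psi\le2.$$

Otherwise $t<\eta$ and $\psi D\{A_i(t),\mu\}>3b$. Then $\psi D_i(t)>2b$, so $s_i(t)\le e^{-2b}$. Since $\psi D(X_i,\nu)\le b+2$, the term in $U_i(\nu)$ is at most $e^{2-b}\le e^2/n$. This is at most $e^2U_i(\mu)$, because the term of $U_i(\mu)$ at $t=0$ equals $1/n$. □

### 4.4 A lower bound on the fitted likelihood

The gradient inequality compares $\hat f$ with the true ancestral population at any one time. We show that a few times are enough.

**Lemma 5.** *With probability at least $1-3\delta$, we have $S_I\le C(1+T)b^2\delta^{-2}F_I$.*

*Proof.* Let $\phi=\log\{2(1-p)\}=\log(1+e^{-\eta})$. As a function of $\psi$ it is increasing and concave, vanishes at $0$, and exceeds $1/3$ at $1$. Therefore
$$\min(1,\psi)/3\le\phi\le1,\qquad e^{-\eta}\le2\phi.$$
Since $p\le p_{\eta\vee t}\le1/2$, we also have $s_i(t)\le e^{-\phi D_i(t)}$.

Fix $i$. A time attaining $S_i\ge1/n$ must have $\phi D_i(t)\le b$. The variable $D_i(t)$ is binomial with mean $Lp_t$. If $\phi Lp_t\ge8b$, the Chernoff bound gives $P\{\phi D_i(t)\le b\}\le e^{-Lp_t/8}\le\delta/n$. Also $t\le2(1+T)p_t$. So, with probability at least $1-\delta$, the maximum $S_i$ is attained in $[0,t^*]$, where
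$$t^*=\min\{T,\ 16(1+T)b/(\phi L)\}.$$

Put $\varepsilon=\delta/(4b)$ and $h=\varepsilon/(\phi L)$. Let $\mathcal G$ be a grid in $[0,t^*]$ that contains both endpoints, has mesh at most $h$, and has at most $C(1+T)b^2/\delta$ points. We have
$$-\log s_i(t)=H_i(t)+\psi_{\eta\vee t}D_i(t)+L\log\frac{1-p}{1-p_{\eta\vee t}}.\tag{7}$$
Both $H_i(t)$ and $\psi_{\eta\vee t}\le\psi$ are nonincreasing in $t$. The last term has derivative at most $Le^{-\eta}\le2\phi L$. Thus, for $t\le t'\le t+h$,
$$\log s_i(t')\ge\log s_i(t)-\psi\Pi-2\varepsilon,\tag{8}$$
where $\Pi$ is the number of flips on lineage $i$ during $(t,t+h]\cap[0,T]$.

For $k=1,\dots,\lceil\log n\rceil$, let $t^{(k)}$ be the first time in $\mathcal T_i\cap[0,t^*]$ at which $s_i\ge e^{-k}$, if there is one. This is a stopping time for the Poisson process of flips on lineage $i$, read backward from the leaf. The count $\Pi$ that follows it has mean at most $Lh/2$. Since $\Pi$ is an integer,
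$$P(\psi\Pi>1)\le\min(1,\psi)\,Lh/2\le3\varepsilon/2.$$
There are at most $2b$ values of $k$. So, with probability at least $1-\delta$, we have $\psi\Pi\le1$ for all of them.

On both events, take the least $k\ge1$ with $S_i\ge e^{-k}$, and apply (8) from $t^{(k)}$ to the next grid point. This gives $\max_{\mathcal G}s_i\ge e^{-3}S_i$. The argument holds for each $i$, and hence for $I$.

Finally, the density $g_t=n^{-1}\sum_j\kappa_{\eta\vee t}\{\cdot\mid A_j(t)\}$ belongs to $\mathcal M_\eta$ and satisfies $g_t(X_i)\ge(1-p)^Ls_i(t)$. By (2), $E\{s_I(t)/F_I\}\le1$ for each $t$. Markov's inequality then gives $\max_{\mathcal G}s_I\le|\mathcal G|F_I/\delta$ with probability at least $1-\delta$. □

### 4.5 Proof of the theorem, and its sharpness

*Proof of Theorem 1.* By (2) and (3), $P\{\psi D(X_I,M)>b\}\le ne^{-b}=\delta$. Put
$$R_i(\mu)=\theta^{D(X_i,\mu)}U_i(\mu)=\max_{t\in\mathcal T_i}s_i(t)\,e^{-\gamma_tD\{A_i(t),\mu\}}.$$
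Condition on all the sequences. By (3), the expectation of $F_I/R_I(M)$ restricted to $\{\psi D(X_I,M)\le b\}$ is
$$\sum_\mu\hat Q(\mu)\sum_{i:\ \psi D(X_i,\mu)\le b}Z_i(\mu).$$
On the event of Lemma 4 this is at most $Cb^6$. Markov's inequality and Lemma 5 now show that, with probability at least $1-6\delta$,
$$\frac{\delta^2S_I}{C(1+T)b^2}\le F_I\le\frac{Cb^6}{\delta}R_I(M)\le\frac{Cb^6}{\delta}S_I.$$
Replace $\delta$ by $\delta/6$ and take logarithms. This proves (a), and (b) holds at any time attaining $R_I(M)$. □

**Proposition 3.** *For infinitely many $n$ there are $L$, $\eta$ and a genealogy of depth at most one such that, with probability at least $1/3$,*
$$\log S_I-\log F_I\ge\{1-o(1)\}\log\log n.$$

*Proof.* Let $m\ge2$ and $n=m^{m+1}$. Place nodes $u_1,\dots,u_m$ on a single lineage at times $\tau,2\tau,\dots,m\tau$. Attach $m^m$ leaves directly to each of them. Take $\tau=L^{-2/3}$ and $\psi=2(\log m)/(L\tau)$, and let $L\to\infty$ with $m$ fixed.

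With probability tending to one, no site flips twice. Also $\theta^{D}\to m^{-k}$ in probability for two nodes joined by a path of length $k\tau$. For a leaf $i$ attached to $u_j$, put $z_i=m^{-j-1}$. Then $S_i\ge s_i(j\tau)=\{1+o_P(1)\}jz_i$.

If $\mu$ is the sequence at $u_k$, then $n^{-1}\sum_i\theta^{D(X_i,\mu)}/z_i$ tends to $\sum_jm^{-|j-k|}\le3$. If $\mu$ is a leaf attached to $u_k$, its own term is at most one, and the other terms are no larger than at $u_k$. By Proposition 2, with probability tending to one, $n^{-1}\sum_iF_i/z_i\le5$.

In that case $F_i\le50z_i$ for at least nine tenths of the leaves. At least half of the leaves have $j\ge m/2$. Hence, for large $L$, $S_I/F_I\ge m/200$ with probability at least $1/3$. Finally, $\log(m/200)\sim\log\log n$ as $m\to\infty$. □

## 5. THE TREE FOLLOWED BY THE ESTIMATOR

### 5.1 Selected ancestors

The scores depend on the mutations. Their expected logarithms depend only on the genealogy, and these define a tree. By (7), the *cost* $c_i(t)=-E\log s_i(t)$ equals
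$$c_i(t)=H_i(t)+Lv(t),\qquad v(t)=\int_0^{p_t}\min\Big(\psi,\ \log\frac{1-q}{q}\Big)\,dq,$$
and
$$-\log s_i(t)-c_i(t)=\psi_{\eta\vee t}\{D_i(t)-Lp_t\}.\tag{9}$$
Let $t_i=t_i(\eta)$ be the largest minimizer of $c_i$ over $\mathcal T_i$. We call the node of lineage $i$ at this time the *selected ancestor* of $i$.

**Proposition 4.** *The time $t_i(\eta)$ is nondecreasing in $\eta$. Two leaves that share a selected ancestor at $\eta$ also share one at every $\eta'>\eta$. For large $\eta$, all leaves select the most recent common ancestor.*

*Proof.* When $\eta$ is raised to $\eta'$, the cost at $t$ falls by an amount that is nondecreasing in $t$. So no time below $t_i(\eta)$ can become strictly cheaper than $t_i(\eta)$. This proves the first claim.

If $i$ and $j$ select the same node, their node times and costs coincide from that node upward. The second claim therefore follows from the first. The third holds because $v\to0$ as $\eta\to\infty$. □

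The selected ancestors thus form a hierarchical tree, with a simple description when $\eta\ge T$. In that case $c_i(t)=H_i(t)+\psi Lp_t$. Hence $t_i$ is a vertex of the lower convex hull of the points $(Lp_t,H_i(t))$, $t\in\mathcal T_i$. The lineage moves from one vertex $t$ to the next vertex $t'$ at
$$\psi=\frac{\log\{N_i(t')/N_i(t)\}}{L(p_{t'}-p_t)}.\tag{10}$$
Next we show that the NPMLE follows this tree.

### 5.2 An approximate form of the tree conjecture

Near a transition (10) two ancestors compete, so we average over $\psi$.

**Theorem 2.** *Fix $0<T_0<\eta_0$ and $\varepsilon\in(0,1)$. There is a constant $C=C(T_0,\eta_0,\varepsilon)$ with the following property. Take any $n\ge16$, any $L$, any genealogy of depth $T\le T_0$, and any $\beta>0$ with $2\beta\le\psi_{\eta_0}$. Draw $\psi$ uniformly from $[\beta,2\beta]$, independently of the sequences and of $I$. With probability at least $1-\varepsilon$,*
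$$\max\Big[\,D\{M,A_I(t_I)\},\ \big|D(X_I,M)-Lp_{t_I}\big|\,\Big]\le\varepsilon Lp_{t_I}+\frac{C(\log\log n)^2}{\psi}.$$

Here $Lp_{t_I}$ is the expected distance from the observation to its selected ancestor. When $\psi Lp_{t_I}$ is large compared with $(\log\log n)^2$, that ancestor is recovered with small relative error.

The proof uses a maximal inequality. Let $\Pi_i(t)$ count the flips on lineage $i$ during $[0,t]$.

**Lemma 6.** *Let $T\le T_0$ and $\zeta,\delta\in(0,1)$. With probability at least $1-\delta$, for all $t\le T$, both $|D_i(t)-Lp_t|$ and $|\Pi_i(t)-Lt/2|$ are at most $\zeta Lp_t+C(T_0)/(\delta\zeta)$.*

*Proof.* The process $D_i$ has drift $L/2-D_i$. Hence $e^t\{D_i(t)-Lp_t\}$ is a martingale, as is $\Pi_i(t)-Lt/2$. Each has variance at most $C_0Lp_t$, where $C_0$ depends only on $T_0$.

Put $x_0=16C_0/(\delta\zeta^2)$, and for $k\ge0$ consider the interval $\{t\le T:Lp_t\le2^kx_0\}$. By Doob's inequality, each martingale exceeds $\zeta2^{k-1}x_0$ in absolute value on this interval with probability at most $2^{-k}\delta/4$. Outside all these events, both are bounded by $\zeta(Lp_t+x_0)$. □

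*Proof of Theorem 2.* Put $\ell=\log\log n\ge1$ and $\varepsilon_1=\varepsilon e^{-T_0}/10$. Constants may now depend on $T_0$, $\eta_0$ and $\varepsilon$. Note that $\eta\ge\eta_0>T$ and $\psi\le C$.

For $\lambda>0$, let $x(\lambda)$ be the value of $Lp_t$ at the largest minimizer of $H_I(t)+\lambda Lp_t$ over $\mathcal T_I$. It is nonincreasing in $\lambda$, and comparison with $t=0$ gives $\lambda x(\lambda)\le\log n$. So for $\lambda\ge\beta/2$ the function $g(\lambda)=\log\{1+\beta x(\lambda)\}$ is nonincreasing, with values between $0$ and $G=\log(1+2\log n)\le3\ell$.

Put $\alpha=\varepsilon_1^2/(2G)$. Integrating over $\psi$ gives
$$E\{g(\psi-\alpha\beta)-g(\psi+\alpha\beta)\}\le2\alpha G=\varepsilon_1^2.$$
Write $x=x(\psi)=Lp_{t_I}$, $x_+=x(\psi-\alpha\beta)$ and $x_-=x(\psi+\alpha\beta)$. Then $x_-\le x\le x_+$. By Markov's inequality, with probability at least $1-\varepsilon_1$,
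$$x_+-x_-\le2\varepsilon_1(x+1/\beta).\tag{11}$$

Apply Theorem 1 and Lemma 6 with $\delta=\varepsilon_1$ and $\zeta=\varepsilon_1\alpha/2$, so that $1/\zeta\le C\ell$. Their conclusions hold together with (11) with probability at least $1-3\varepsilon_1$. Let $t$ be the time given by Theorem 1(b), and put $z=Lp_t$. By (4),
$$D\{M,A_I(t)\}\le C\ell/\psi.\tag{12}$$
By (9), every $t'\in\mathcal T_I$, with $z'=Lp_{t'}$, satisfies
$$H_I(t)+\psi z\le H_I(t')+\psi z'+2\beta\zeta(z+z')+C\ell.$$

Take for $t'$ the minimizer defining $x_+$. Its optimality gives
$$H_I(t)+(\psi-\alpha\beta)z\ge H_I(t')+(\psi-\alpha\beta)x_+.$$
Subtract this from the previous inequality and divide by $\alpha\beta$. Then do the same with $x_-$. We obtain
$$z-x_+\le\varepsilon_1(z+x_+)+C\ell^2/\beta,\qquad x_--z\le\varepsilon_1(z+x_-)+C\ell^2/\beta.$$
Together with (11), these give $|z-x|\le6\varepsilon_1x+C\ell^2/\psi$.

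Since $L|t-t_I|/2\le e^{T_0}|z-x|$, Lemma 6 gives
$$D\{A_I(t),A_I(t_I)\}\le|\Pi_I(t)-\Pi_I(t_I)|\le e^{T_0}|z-x|+\varepsilon_1(z+x)+C\ell.$$
With (12), this yields $D\{M,A_I(t_I)\}\le9e^{T_0}\varepsilon_1x+C\ell^2/\psi$. Finally, $|D_I(t_I)-x|\le\varepsilon_1x+C\ell$, and the triangle inequality gives the bound for $D(X_I,M)$. □

### 5.3 An example

Fix times $0<t'<t''$ and a number $a\in(0,1)$. Let a root at time $t''$ have $n^{1-a}$ children at time $t'$, each with $n^a$ leaves. Let $n\to\infty$ with $\log n=o(L)$. The transitions (10) occur at values of $\psi$ of order $(\log n)/L$. At such values Theorem 2 applies, and its second error term is $o(L)$.

If $a>p_{t'}/p_{t''}$, the selected ancestors are first the leaves, then the middle generation, and then the root. If $a<p_{t'}/p_{t''}$, the middle generation lies above the convex hull, and the tree passes directly from the leaves to the root. This happens even though each skipped ancestor has $n^a$ sampled descendants, and different clades are well separated.

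## 6. THE SIEVE PARAMETER AND TIME

We now ask when the fit at $\eta$ finds the ancestor that lived at time $\eta$. The coefficient $\gamma_t$ vanishes at $t=\eta$, so a further argument is needed. Define
$$\Delta(t)=\begin{cases}p_{\eta-t},&t\le\eta,\\[4pt]\dfrac{2p(1-p)\,p_{t-\eta}(1-p_{t-\eta})}{p_t(1-p_t)},&t\ge\eta.\end{cases}$$
This function is continuous and vanishes only at $t=\eta$.

**Theorem 3.** *Fix $0<\eta\le T$ and $\varepsilon>0$. Consider any sequence of genealogies of depth $T$, with $L\to\infty$, $n\ge3$ and $\log\log n=o(L)$. With probability tending to one, there is $t\in\mathcal T_I$ such that*
$$c_I(t)\le c_I(t_I)+\varepsilon L\qquad\text{and}\qquad\big|L^{-1}D\{M,A_I(\eta)\}-\Delta(t)\big|\le\varepsilon.$$

Thus the ancestor at time $\eta$ is recovered if all nearly cheapest times are near $\eta$. It is missed at a positive fraction of sites if none of them is.

*Proof.* Let $\xi>0$. For binary $\mu$, let $B_{i,t}(\mu)$ be the event that $|D_i(t)-Lp_t|\le\xi L$ and, in addition,
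$$D\{\mu,A_i(t)\}>\varepsilon L/2\quad\text{if }t<\eta,\qquad\big|D\{\mu,A_i(\eta)\}-L\Delta(t)\big|>\varepsilon L\quad\text{if }t\ge\eta.$$
This event depends only on lineage $i$ during $[0,t]$. We claim that there are $\xi,\omega>0$, depending only on $\varepsilon$ and $\eta$, such that for large $L$ and all $t$, $y$ and $\mu$,
$$E\Big[\frac{\kappa_\eta(X_i\mid\mu)}{\kappa_{\eta\vee t}(X_i\mid y)}\,1_{B_{i,t}(\mu)}\ \Big|\ A_i(t)=y\Big]\le e^{-\omega L}.\tag{13}$$

Put $d=D(y,\mu)/L$. Weighting the law of the lineage by the ratio in (13) gives a product measure over sites. By Lemma 1 its mass is at most $e^{-\gamma_tdL}\le1$. Let $P^*$ be its normalization. If $t<\eta$ we may assume $d>\varepsilon/2$, since otherwise the event is empty. There are three cases.

*Case $t\le\eta/2$.* The mass is at most $\exp(-\gamma_{\eta/2}\varepsilon L/2)$, which gives (13).

*Case $\eta/2<t<\eta$.* Under $P^*$, at a site where $y$ and $\mu$ differ, $X_i$ differs from $y$ with probability $p_t/(\theta\rho_t)\ge p_t/\theta$. At the other sites this probability is $p_t$. So the mean of $D_i(t)/L$ exceeds $p_t$ by at least $\varepsilon p_{\eta/2}(\theta^{-1}-1)/2$. For small $\xi$, Hoeffding's inequality gives (13).

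*Case $t\ge\eta$.* Under $P^*$ we have $X_i\sim\kappa_\eta(\cdot\mid\mu)$. Given $X_i$, the lineage is the mutation process conditioned on its endpoints $y$ and $X_i$. The mean of $D_i(t)/L$ is $p_t+e^{-\eta}(d-p_{t-\eta})$. If $|d-p_{t-\eta}|>\varepsilon/2$, Hoeffding's inequality again gives (13) for small $\xi$.

Suppose instead that $|d-p_{t-\eta}|\le\varepsilon/2$. The mean of $D\{\mu,A_i(\eta)\}/L$ is affine in $d$, with slope at most one in absolute value. To evaluate it at $d=p_{t-\eta}$, consider one site and draw $\mu$ from $\kappa_{t-\eta}(\cdot\mid y)$. Then $\mu$ and $A_i(\eta)$ are independent and identically distributed given $y$ and $X_i$. They differ with probability
$$2p(1-p)\,p_{t-\eta}(1-p_{t-\eta})\Big(\frac1{1-p_t}+\frac1{p_t}\Big)=\Delta(t).$$
The mean is therefore within $\varepsilon/2$ of $\Delta(t)$, and Hoeffding's inequality completes the proof of (13).

Now put
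$$G_{i,t}(\mu)=\tfrac12\big\{1+e^{\omega L}1_{B_{i,t}(\mu)}\big\},\qquad Z_i'(\mu)=\min_{t\in\mathcal T_i}\frac{\theta^{D(X_i,\mu)}\,G_{i,t}(\mu)}{n\,s_i(t)}.$$
By Lemma 1 and (13), these variables satisfy (5) with $J$ empty. Apply Lemma 2 with $\alpha=2^{-L}/L$. With probability at least $1-1/L$, we get $\sum_iZ_i'(\mu)\le CL\log n$ for all binary $\mu$.

By (3), the conditional expectation of $F_I\min_t\{G_{I,t}(M)/s_I(t)\}$ equals $\sum_\mu\hat Q(\mu)\sum_iZ_i'(\mu)$. Use Markov's inequality, and Theorem 1(a) with $\delta=1/L$. With probability tending to one, some $t\in\mathcal T_I$ satisfies
$$S_I\,G_{I,t}(M)\le e^{o(L)}s_I(t).$$
Since $G_{I,t}\ge1/2$, we have $s_I(t)\ge e^{-o(L)}S_I$. Since $s_I(t)\le S_I$, the event $B_{I,t}(M)$ does not occur.

By Lemma 6, $\sup_t|D_I(t)-Lp_t|=o_P(L)$. Hence (9) gives $c_I(t)\le c_I(t_I)+o_P(L)$. Moreover the first condition in $B_{I,t}(M)$ holds with probability tending to one, so the second must fail. This finishes the proof when $t\ge\eta$.

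When $t<\eta$, we have $D\{M,A_I(t)\}\le\varepsilon L/2$. Lemma 6, applied to the lineage read downward from time $\eta$, gives $D\{A_I(t),A_I(\eta)\}=Lp_{\eta-t}+o_P(L)$ uniformly in $t\le\eta$. The triangle inequality gives the result. □

**Corollary 1.** *Fix $0<\eta\le T$ and let $L\to\infty$, with $n\ge3$.*

*(a) For any genealogies of depth $T$, if $D\{M,A_I(\eta)\}/L\to0$ in probability, then*
$$\liminf\frac{\log n}{L}\ge p\log\frac{1-p}{p}.$$

*(b) Suppose every leaf is attached directly to one of $K$ branch points at time $\eta$, where $\log K=o(L)$ and $\log\log n=o(L)$. If the inequality in (a) is strict, then $D\{M,A_I(\eta)\}/L\to0$ in probability.*

*Proof.* Note that $v$ is continuous and strictly increasing, and that $v(\eta)=p\psi$.

For (a), we may pass to a subsequence on which $\log n=O(L)$. The time in Theorem 3 then has $\Delta(t)\le2\varepsilon$ with probability tending to one. It also satisfies $Lv(t)\le c_I(t)\le c_I(0)+\varepsilon L=\log n+\varepsilon L$. Letting $\varepsilon\to0$ forces $t\to\eta$ and gives the claim.

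For (b), we have $N_I(\eta)\ge n/(KL)$ with probability at least $1-1/L$. In that case $c_I(\eta)\le Lv(\eta)+o(L)$. The only node time below $\eta$ is $0$, and its cost $\log n$ is larger by a multiple of $L$. For small $\varepsilon$, the time in Theorem 3 therefore satisfies $t\ge\eta$ and $v(t)\le v(\eta)+2\varepsilon$. Let $\varepsilon\to0$. □

The setting of (b) is the one the ancestral mixture model was designed for. The exponential threshold is a property of the NPMLE rather than of the estimation problem. For instance, when $K=1$ a sitewise majority vote recovers the ancestor from $O(\log L)$ sequences.

## 7. DISCUSSION

The mixture tree carries information about descent, but its vertical axis is not in general time. The parameter $\psi$ sets the price of one mutation in units of log clade frequency. Under the conditions of Theorem 2, a lineage moves up to an older true ancestor when the gain in frequency pays for the extra mutations, as in (10).

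This has two consequences for reading a mixture tree. First, the age of a fitted ancestor should be taken from its distance to the observations assigned to it. In the range where Theorem 2 gives a small relative error, $-\log\{1-2D(X_I,M)/L\}$ estimates $t_I$. Second, the absence of an ancestor from the tree is not evidence against its existence, since ancestors above the convex hull are never selected.

Our results have limits. They concern the NPMLE itself, whereas the warm-started EM algorithm checks (1) at only a few sequences and need not reach it. They describe typical observations, and do not count components of very small mass. Theorem 2 does not resolve ancestors within about $\psi^{-1}(\log\log n)^2$ sites of each other. Finally, we have assumed a molecular clock, a common mutation rate and no recombination. Lemma 2 uses only the branching structure, so it may also serve for larger alphabets and unequal rates.
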